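\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{A SHORT PROOF OF BOUNDED UTILITY\\ IN LARGE RANDOM MINORITY GAMES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minority game with $N$ agents, fixed memory $m$, zero initial utilities and $S\ge2$ independent, uniformly drawn strategies per agent.
For the payoff $g(x)=\sgn(x)$ we give a short proof of the result of Wawrzyniak and Wi\'slicki: with probability tending to one as $NS\to\infty$, all utilities stay in $[-2^m,2^m]$ for ever and the game is a finite Markov chain.
The proof ranks each agent's strategies with the current history left out, which turns their recommendations into fair coin tosses.
It needs no distribution of utilities and no binomial identities, and the bound holds however ties are resolved.
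Under the same assumptions it gives the bound $2^mN$ for the payoff $g(x)=x$.
\end{abstract}

\noindent{\it Keywords:} Minority game, utility, period-two dynamics, Markov process

\section{Introduction}

The minority game (MG) of Challet and Zhang \cite{cz} describes agents who repeatedly choose one of two actions and profit from making the less popular choice.
Each of $N$ agents holds $S$ strategies, which respond to the $P=2^m$ possible histories of length $m$, and follows the one with the highest utility.
When the population is large, the game is in its {\it efficient} regime.
There it shows the {\it period-two dynamics} found in refs.~\cite{savit,manuca}: the outcome after an even occurrence of a history tends to reverse the outcome after the preceding occurrence.
Caridi and Ceva \cite{caridi} attached a counter to each history and noted that, if this rule is assumed to be exact, the counters take only the values $0,\pm1$.
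A finite state space also appears in the deterministic version of the game studied in ref.~\cite{jefferies}.

The main result of Wawrzyniak and Wi\'slicki \cite{ww} is that, for the steplike payoff and $NS\gg2^P$, utilities are bounded by $2^m$ in absolute value and the game has finitely many states.
Their argument counts the strategies on each utility level, finds the distribution of the level of an agent's active strategy, and divides each level between the two actions.\footnote{The equal division of intermediate levels used there is valid only for $m=1$. For $m=2$, when the levels have sizes $1,4,6,4,1$, the four strategies of utility $2$ divide as $3:1$.}
Actual numbers of agents are replaced by their expectations.
The subject is taken up again in ref.~\cite{ww2}, also for other payoffs.

The closest rigorous argument known to us is due to Acosta, Caridi, Guala and Marenco \cite{acosta}.
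They prove the exact period-two rule, and with it the bound on scores, for $S=2$ and a population containing every pair of strategies once.
They count strategies by level and recommendation, express the numbers of decided and undecided agents as single and double binomial sums, and compare these sums with the help of Vandermonde's identity.
Random populations are then studied as samples of the complete one.

In this paper we keep the counters of ref.~\cite{caridi} and the plan of ref.~\cite{acosta}, which is to exhibit a majority that ties cannot affect and to proceed by induction.
Our contribution is to remove the counting.
We rank an agent's strategies without looking at their response to the current history.
If $K$ of them share the first place, the probability that none of these recommends a given action is $2^{-K}$, and the required majority comes from the inequality $\mathbb E\,2^{-K}<\frac12$.
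A forerunner of this idea is in ref.~\cite{manuca}, where, for agents owning all strategies, two strategies differing only at the current history are compared.
The complete proof is in section~4.1.
It covers random populations and every $S\ge2$, for fixed $m$ and $NS\to\infty$, and uses only eq.~(\ref{linear}) and Chebyshev's inequality.
The remaining sections give consequences, and Appendix~A gives an explicit estimate which allows $m$ to grow.

\section{Definition of the game}

A {\it history} is an element $\mu\in\{-1,1\}^m$, where $m\ge1$, and a {\it strategy} is a function $\beta$ from histories to the actions $\pm1$.
Agent $n=1,\ldots,N$ receives strategies $\alpha_n^1,\ldots,\alpha_n^S$, where $S\ge2$.
As in the analysis of ref.~\cite{ww}, these are drawn independently and uniformly from all $2^P$ strategies.
Equivalently, all entries $\alpha_n^s(\mu)$ are independent fair signs.
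We call this assignment the {\it deal}. It does not change during the game.

Every strategy $\beta$ has a utility $U_\beta(t)$, with $U_\beta(0)=0$.
At time $t$ each agent takes one of its strategies of highest utility and plays the action which that strategy recommends after the current history $\mu(t)$.
In the standard game, ties are resolved by independent uniform choices.
The sum of the $N$ actions is the demand $A(t)$, and
\begin{equation}
U_\beta(t+1)=U_\beta(t)-\beta(\mu(t))\,g[A(t)],
\label{update}
\end{equation}
where $g$ is the payoff function.
The next history is formed by dropping the oldest symbol of $\mu(t)$ and appending the minority action $a^*(t)=-\sgn A(t)$.
If $A(t)=0$, which requires even $N$, the payoff is zero and $a^*(t)$ is decided by a coin.

\section{The state of the game}

Following ref.~\cite{caridi}, we give each history $\mu$ a {\it counter}
\begin{equation}
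d_\mu(t)=-\sum_{\tau<t:\ \mu(\tau)=\mu}g[A(\tau)].
\label{counter}
\end{equation}
Counters start at zero, and in one step only the counter of the current history changes.
Summing eq.~(\ref{update}) over time gives
\begin{equation}
U_\beta(t)=\sum_\mu\beta(\mu)\,d_\mu(t).
\label{linear}
\end{equation}
Conversely, the utilities determine $d_\mu$, as one sees by comparing two strategies which differ only at $\mu$.
The state used in ref.~\cite{ww}, consisting of the history and all $2^P$ utilities, is therefore equivalent to
\begin{equation}
x(t)=(\mu(t),d(t)).
\end{equation}
For a given deal of the standard game, $x(t+1)$ depends only on $x(t)$ and on fresh random choices, so $x(t)$ is a Markov chain.

\section{Analysis of the game with payoff $g(x)=\sgn(x)$}

\subsection{Bounded utility and finite number of states}

No bound can hold for all deals: if the constant strategy $+1$ is the only one dealt, its utility decreases for ever.
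The result is thus a statement about most deals.

\begin{theorem}
In the game of section~2, let $g(x)=\sgn(x)$.
There is a constant $C_m$, depending only on $m$, such that with probability at least $1-C_m/(NS)$ the deal has the following property.
For every initial history, every way of resolving ties and all $t\ge0$,
\[
d(t)\in\{-1,0,1\}^P\qquad\text{and}\qquad |U_\beta(t)|\le2^m\quad\text{for all }\beta.
\]
In particular, the game has at most $P3^P$ states.
\end{theorem}

\begin{proof}
Before the deal, fix a history $\mu$, a vector $d\in\mathbb R^P$ and an action $a$.
Score each strategy with its entry at $\mu$ left out:
\begin{equation}
W(\beta)=\sum_{\nu\ne\mu}\beta(\nu)\,d_\nu .
\end{equation}
An agent's {\it leaders} are those of its strategies which have the highest score.
The agent {\it supports} $a$ if at least one of its leaders recommends $a$ after $\mu$.

\smallskip
{\it Step 1. Supporters form a majority.}
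Let $K$ be the number of an agent's leaders, counted with multiplicity.
The leaders are selected by the entries at $\nu\ne\mu$, and the entries at $\mu$ are fair signs independent of these.
So the agent fails to support $a$ with probability
\begin{equation}
q=\mathbb E\,2^{-K}<\tfrac12,
\label{key}
\end{equation}
because $K\ge1$ always and $K=S\ge2$ with positive probability.
Moreover $q\le(1-2^{-P})^S$, since some strategy maximizes $W$ over the whole strategy space and recommends $a$, and whoever holds it supports $a$.
Thus $q$ is below $\frac12$ for each $S$ and decays exponentially in $S$.
Agents are independent, so Chebyshev's inequality gives
\begin{equation}
\mathcal P\big[\text{at most $N/2$ agents support $a$}\big]\le\frac{q}{N(\frac12-q)^2}\le\frac{c}{NS},
\label{cheb}
\end{equation}
with $c$ independent of $N$ and $S$.
Call the deal {\it regular} if supporters form a strict majority for each of the finitely many triples $(\mu,d,a)$ with $d\in\{-1,0,1\}^P$.
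Summing (\ref{cheb}) over these triples shows that the deal is regular with probability at least $1-C_m/(NS)$.

\smallskip
{\it Step 2. In a state $(\mu,d)$ with $a\,d_\mu>0$, every supporter of $a$ plays $a$.}
By eq.~(\ref{linear}),
\[
U_\beta=W(\beta)+\beta(\mu)\,d_\mu .
\]
Compare a leader recommending $a$ with any strategy of the same agent recommending $-a$.
The leader is no worse in the first term and strictly better in the second, so the agent cannot play $-a$.

\smallskip
{\it Step 3. Induction.}
Take a regular deal and suppose that $d(t)\in\{-1,0,1\}^P$, as is the case at $t=0$.
The current counter changes by $-\sgn A(t)$.
If it is $0$, it remains in $\{-1,0,1\}$.
If it is $a=\pm1$, then a strict majority plays $a$ by Steps 1 and 2, and the counter returns to $0$.
Hence $d(t)\in\{-1,0,1\}^P$ for all $t$, and eq.~(\ref{linear}) gives $|U_\beta(t)|\le P=2^m$.
\end{proof}

The period-two theorem of ref.~\cite{acosta} follows too.
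By (\ref{key}), more than half of all ordered pairs of strategies support $a$, and exactly half of the pairs $(\beta,\beta)$ do.
These two lists together contain each unordered pair twice.
The complete population of ref.~\cite{acosta} is therefore regular, and Step 3 applies to it.

\subsection{The game as a Markov process}

Consider the standard game with odd $N$ and a regular deal.
Its transitions from a state $(\mu,d)$ with $d\in\{-1,0,1\}^P$ are as follows.
\begin{itemize}
\item[A.] If $d_\mu=\pm1$, then $a^*=-d_\mu$ and the counter is reset to $0$.
\item[B.] If $d_\mu=0$, then both values of $a^*$ have positive probability, and the counter becomes $a^*$.
\end{itemize}
Rule A was proved in Step 3.
In case B we have $U_\beta=W(\beta)$, so an agent may use any of its leaders.
For either $a$, the supporters of $a$ form a majority, and with positive probability they all play $a$.

The two probabilities in rule B depend on the deal.
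If the state is held fixed and we average over all deals, both equal $\frac12$, because reversing every entry at $\mu$ exchanges them.
These are the {\it a priori} probabilities of ref.~\cite{ww}.

\subsubsection{Case $m=1$}

Starting from $d=0$, rules A and B generate the twelve states of ref.~\cite{ww}, shown in Tab.~\ref{states}.
The chain is irreducible.
With the {\it a priori} probabilities, its stationary distribution gives $\frac18$ to each of $x_1,\ldots,x_4$ and $\frac1{16}$ to each other state.
Indeed, every transition then carries mass $\frac1{16}$, and each state has as many incoming as outgoing transitions.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l||l|l|l|}\hline
 & $(\mu;d_-,d_+)$ & next & & $(\mu;d_-,d_+)$ & next\\ \hline
$x_1$ & $(-;0,0)$  & $x_3,x_{11}$ & $x_7$    & $(+;1,1)$   & $x_9$\\
$x_2$ & $(+;0,0)$  & $x_4,x_{12}$ & $x_8$    & $(-;-1,-1)$ & $x_{10}$\\
$x_3$ & $(+;1,0)$  & $x_5,x_7$    & $x_9$    & $(-;1,0)$   & $x_1$\\
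$x_4$ & $(-;0,-1)$ & $x_6,x_8$    & $x_{10}$ & $(+;0,-1)$  & $x_2$\\
$x_5$ & $(-;1,-1)$ & $x_4$        & $x_{11}$ & $(-;-1,0)$  & $x_2$\\
$x_6$ & $(+;1,-1)$ & $x_3$        & $x_{12}$ & $(+;0,1)$   & $x_1$\\ \hline
\end{tabular}
\caption{\label{states}States and transitions for $m=1$, numbered as in ref.~\cite{ww}.}
\end{table}

\subsubsection{General $m$}

The de Bruijn graph joins each history to its two possible successors.
It has exactly $2^{P/2-m}$ directed Hamiltonian cycles \cite{debruijn}.
From any initial history, the game follows any such cycle during its first $P$ steps with positive probability, because rule B applies at each of these steps.
Afterwards all counters equal $\pm1$, and the strategies $\beta(\mu)=\pm d_\mu$ have utilities $\pm2^m$.
Thus the bound in the Theorem is attained.

The state reached in this way records both the cycle and the initial history.
The number of states reachable from the $P$ initial states therefore lies between $2^{P/2}$ and $P3^P$.

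\section{Analysis of the game with payoff $g(x)=x$}

For the proportional payoff we show that, with probability at least $1-C'_m/(NS)$ over the deal, $|U_\beta(t)|\le2^mN$ for all $\beta$ and $t$, and there are at most $P(2N+1)^P$ states.
Here $C'_m$ depends only on $m$, and the initial history and the resolution of ties are again arbitrary.

Inequality (\ref{cheb}) and Step 2 hold for any real vector $d$ and do not involve $g$.
The set of supporters depends on $d$ only through the ranking, with ties, which $W$ induces on the $2^P$ strategies.
The number of such rankings is bounded in terms of $m$.
For each $\mu$ and $a$, choose one $d$ for each ranking that occurs, and sum (\ref{cheb}) over these choices.
With the stated probability, supporters then form a strict majority for all $\mu$, $a$ and $d\in\mathbb R^P$ at once.

For such a deal, Step 2 shows that the increment of a nonzero current counter has the sign opposite to that of the counter.
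Increments are integers of absolute value at most $N$.
By induction, all counters remain in $\{-N,\ldots,N\}$.
This bounds the number of states and, by eq.~(\ref{linear}), the utilities.

\section{Conclusions}

For uniformly dealt strategies, zero initial utilities and $NS$ large in terms of $m$, boundedness of utility comes down to inequality (\ref{key}).
An agent with a single leader supports a given action with probability one half, and ties among leaders raise that probability.
Supporters therefore form a majority for most deals, and this majority pushes the current counter back towards zero.
The same reasoning serves for the steplike and the proportional payoff.
It determines the sign of the demand only.
For its size, and in particular its variance, the enumerations of refs.~\cite{caridi,acosta} give information which our argument does not.

\appendix

\section{Explicit size of the efficient regime for $g(x)=\sgn(x)$}

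We show that the probability $\varepsilon$ of a deal which is not regular satisfies, for all $m$, $N$ and $S\ge2$,
\begin{equation}
\varepsilon\le2P\,3^P\min\big\{e^{-N/(8P^2)},\ 2e^{-S/2^P}\big\}.
\label{explicit}
\end{equation}

Fix one of the $2P3^P$ triples of Step 1.
The score $W$ is a sum of at most $P-1$ signs, so it takes values $w_1<\cdots<w_r$ with $r\le P$.
Let $F_j$ be the probability that a uniform strategy scores at most $w_j$, and put $F_0=0$ and $G_j=F_j^{S/2}$.
Then
\begin{align*}
\mathcal P[K=1]&=\sum_{j=1}^rS(F_j-F_{j-1})F_{j-1}^{S-1}
\le\sum_{j=1}^r2(G_j-G_{j-1})G_{j-1}\\
&=1-\sum_{j=1}^r(G_j-G_{j-1})^2\le1-\frac1P .
\end{align*}
The first inequality uses the convexity of $y\mapsto y^{S/2}$, the next equality comes from telescoping $G_j^2-G_{j-1}^2$, and the last step is the Cauchy--Schwarz inequality.
Hence $q\le\frac14+\frac14\mathcal P[K=1]\le\frac12-\frac1{4P}$.

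By Hoeffding's inequality \cite{hoeffding}, the average of $N$ independent variables with values in $[0,1]$ exceeds its mean by $\delta>0$ or more with probability at most $e^{-2N\delta^2}$.
The probability in (\ref{cheb}) is thus at most $e^{-N/(8P^2)}$.
By Markov's inequality it is also at most $2q\le2e^{-S/2^P}$.
Summing over the triples proves (\ref{explicit}).

Since $2P3^P\le e^{2P}$, we have $\varepsilon\to0$ whenever
\[
\max\Big\{\frac{N}{P^3},\ \frac{S}{P\,2^P}\Big\}\to\infty .
\]
The condition $NS/2^P\to\infty$ of ref.~\cite{ww} therefore suffices not only for fixed $m$, but also for fixed $S$ and growing $m$.
In the latter case it can be weakened to $N/P^3\to\infty$.

\section{List of symbols}

\begin{tabular}{ll}
$N$, $S$ & number of agents and of strategies per agent\\
$m$, $P=2^m$ & memory length and number of histories\\
$A$, $a^*$ & demand and minority action\\
$U_\beta$ & utility of the strategy $\beta$\\
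$d_\mu$ & counter of the history $\mu$\\
$W(\beta)$ & score of $\beta$ with one history left out\\
$K$ & number of an agent's leaders\\
$q$ & probability that an agent does not support a given action
\end{tabular}

\end{document}
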